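# Short proofs of the error guarantees for the AD-CPS attack detector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das, Ghosh and Chatterjee proposed a threshold test, AD-CPS, for false data injection in fully observed stochastic linear systems, and bounded its errors through a Doob decomposition and sub-Gaussian concentration. We derive their false positive bound from one exact cancellation and one use of Markov's inequality. Under their drift condition, and on their events, the new bound has no additive term $\delta$ and is at most one eighth of the remaining term. It holds for every value of the threshold constant and does not need sub-Gaussian noise. The same cancellation gives their false negative bound for sub-Gaussian data, provided the threshold constant is at least an explicit value, which is $1$ for Gaussian data and in general depends on the dimension. The bounds concern joint probabilities and allow arbitrary attacks. They also hold conditionally on the attack hypothesis when it is independent of the noise and the initial state, as the original proofs tacitly require.

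**Key words:** cyber-physical system; sensor attacks; anomaly detection; drift condition.

## 1 Introduction

A monitor for a cyber-physical system (CPS) must decide from finitely many measurements whether its sensors have been tampered with. It commits a *false positive error* (FPE) when it flags honest data, and a *false negative error* (FNE) when it accepts corrupt data. The attacker's strategy is seldom known, so bounds on these errors should not depend on it.

Bounds of this kind were given in [1] for the detector AD-CPS. The first main result there, [1, Theorem 4.1], controls the FPE under a drift condition. The second, [1, Theorem 5.2], controls the FNE for sufficiently large attacks. The FPE analysis rests on a Doob decomposition, an imported concentration inequality, two covariance lemmas, and separate estimates of the martingale and predictable parts of the test signal. We show that none of these is needed. *Without an attack, the test signal depends on only one noise vector and one past state.*

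### Related work

The closest work is [1], and we know of no other proof of its theorems. We keep its splitting of the threshold into two parts and its use of Markov's inequality together with the drift condition. The moment bound that follows from geometric drift is standard; see [2, Proposition 1].

Substituting the plant equation into a linear combination of measurements is the classical parity-relation idea of Chow and Willsky [3]. False alarm bounds that use only moments appear in [4] for a different residual, and the recent article [5] gives finite-time guarantees for a CUSUM detector based on optimal transport. Our only auxiliary lemma, which the main FPE bound does not use, borrows the Gaussian averaging argument of Hsu, Kakade and Zhang [6].

### Contributions of the article

- **False positive error.** Theorem 4.1 sharpens [1, Theorem 4.1] under the same drift condition, using only first moments. Its whole proof consists of identities (6) and (7) and the first half of Appendix B.
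- **Removal of the good event.** The FPE bound in [1] is asserted on an auxiliary event. Corollary 4.2 removes that event when the data are sub-Gaussian, the threshold constant $k$ is admissible (Definition 3.1), and $k\ln(1/\delta)\ge1$.
- **False negative error.** For sub-Gaussian data and admissible $k$, Theorem 5.1 sharpens [1, Theorem 5.2] by a union bound over two events. Explicit admissible values of $k$ are derived from scratch.

### Organization

The model is described in §2, and the detector and the cancellation in §3. The guarantees are stated in §4 and §5. Appendix A contains the auxiliary lemma, and Appendices B and C prove the guarantees.

### Notations and symbols

All random elements live on $(\Omega,\mathcal F,\mathsf P)$. We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $I$ for the $d\times d$ identity. Empty sums are zero and $0^0=1$. Throughout, $t\ge2$ and $\delta\in\,]0,1[$ are fixed, and $\ell:=\ln(1/\delta)$.

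## 2 Preliminaries

### 2.1 System description and problem statement

As in [1], the closed-loop state $x_n\in\mathbb R^d$ and the measurement $z_n$ obey
$$
x_{n+1}=Ax_n+w_{n+1},\qquad z_n=x_n+v_n\qquad(n\ge0).\tag{1}
$$
Here $A$ is the closed-loop matrix ($A_{\rm cl}$ in [1]), $w=(w_n)$ is the process noise, and $v=(v_n)$ is the attack.

**Assumption 2.1.**

(a) The $w_n$ are i.i.d. with mean zero and positive definite covariance. The initial state $x_0$ is independent of $w$, with mean zero and finite covariance. We put $\sigma_w:=\|\operatorname{Var}(w_1)\|$ and $\sigma_0:=\|\operatorname{Var}(x_0)\|$.

(b) The vectors $w_1$ and $x_0$ are sub-Gaussian. Equivalently, for some $c\ge1$ and all $\alpha\in\mathbb R^d$,
$$
\mathsf E\,e^{\alpha^\top w_1}\le e^{c\sigma_w\|\alpha\|^2/2},\qquad
\mathsf E\,e^{\alpha^\top x_0}\le e^{c\sigma_0\|\alpha\|^2/2}.
$$

For Gaussian data one may take $c=1$. Our question is the following.

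> **Q:** Can the error guarantees of AD-CPS be read directly from the recursion (1)?

### 2.2 Data available to defenders and attackers

The defender sees $(z_n)$ and knows the constants that define the test. The attack $v$ is an arbitrary random sequence and may depend on all of $(x_0,w)$. The hypotheses at time $t$ are
$$
\mathcal H_{0,t}:=\{v_t=0\},\qquad \mathcal H_{1,t}:=\{v_t\ne0\},
$$
and $z_t$ is called *2-step honest* if $v_{t-2}=v_{t-1}=0$.

We bound joint probabilities, uniformly over attacks. The theorems of [1] are phrased "given $\mathcal H_{i,t}$", and their proofs drop this conditioning from events determined by $(x_0,w)$. They thus take the hypothesis to be independent of $(x_0,w)$, as it is when it holds almost surely.

In that situation $(x_0,w)$ has the same law under $\mathsf P(\,\cdot\mid\mathcal H_{i,t})$ as under $\mathsf P$. Hence *every result below also holds given $\mathcal H_{i,t}$*, by applying it to the conditional measure. Remark 4.4 shows that some such restriction on the conditioning is necessary.

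## 3 AD-CPS: intuition and discussions

### 3.1 The algorithm

Fix $k>0$ and define
$$
D:=I-A,\qquad \bar h:=\|D\|\,(\|A\|+2),\qquad R:=\sqrt{k\sigma_w d\,\ell},
$$
$$
M:=2+2\|A\|+\|A\|^2,\qquad \bar M:=4+\tfrac M4+\|A\|.
$$
In particular,
$$
\bar h\ge2\|D\|,\qquad \bar M\ge\tfrac92 .\tag{2}
$$
AD-CPS computes
$$
T_t:=\frac12\sum_{s=t-1}^tA^{t-s}z_s-z_t-\frac12\sum_{s=t-1}^t(A^{t-s}-I)z_{t-2}\tag{3}
$$
and declares $z_t$ corrupt exactly when
$$
\|T_t\|>r:=\bigl(\sqrt2+\sqrt{\bar M}\bigr)R.\tag{4}
$$
This is the untuned threshold, which is the one analyzed in [1]. The *adversarial input* $a_t$ is the right-hand side of (3) with $v$ in place of $z$.

The FPE guarantee of [1] refers to the *good event*
$$
\mathcal G_t:=\bigl\{\|\bar d_t\|\le\sqrt{\bar M}\,R\bigr\},\qquad
\bar d_t:=\tfrac12(Am_{t-1}+m_t)-m_t,\tag{5}
$$
where $m_{t-1}=w_{t-1}$ and $m_t=w_{t-1}+w_t$ are the noise sums started at time $t-2$.

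### 3.2 Key intuition behind the proofs

Written out, (3) reads $T_t=\frac12(Az_{t-1}-z_t+Dz_{t-2})$. Since $Ax_{t-1}-x_t=-w_t$, we obtain
$$
T_t-a_t=\tfrac12\,(Dx_{t-2}-w_t).\tag{6}
$$
Likewise, (5) reads $\bar d_t=-\frac12(Dw_{t-1}+w_t)$. Subtracting it from (6) cancels $w_t$:
$$
T_t-a_t-\bar d_t=\tfrac12\,D\,(x_{t-2}+w_{t-1}).\tag{7}
$$
Both identities hold on every sample path, and their right-hand sides do not involve the attack. A false alarm on $\mathcal G_t$ forces (7) to be large. A missed large attack forces (6) to be large.

### 3.3 The threshold constant

This subsection is not needed for Theorem 4.1. Following [1], put
$$
\sigma_{x_n}:=\sigma_0\|A^n\|^2+\sigma_w\sum_{j=0}^{n-1}\|A^j\|^2 .
$$

**Definition 3.1.** The constant $k$ is *admissible* if, for $(Z,s)=(w_1,\sigma_w)$ and for every $(Z,s)=(x_n,\sigma_{x_n})$,
$$
\mathsf P\bigl(\|Z\|>4\sqrt{ds}+2\sqrt{ksu}\bigr)\le e^{-u}\qquad\text{for all }u\ge0.\tag{8}
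$$

Lemma A.1 shows that, under Assumption 2.1, every $k\ge k_*$ is admissible, where
$$
k_*:=\begin{cases}c&\text{if }c\le11,\\ c\,(1+d/8)&\text{if }c>11.\end{cases}\tag{9}
$$

**Remark 3.2.** In [1], $k=C^2+1$ for an unspecified distribution-dependent constant $C>80$. It is used in [1, Appendix C] through the estimate $\mathsf P(\|Z\|\ge\sqrt{ds}+y)\le e^{-y^2/(ks)}$. Taking $y=\sqrt{ksu}$ shows that this estimate implies (8), so admissibility asks less of $k$.

## 4 Guarantees on false positive error

Let
$$
F_t:=\{v_{t-2}=v_{t-1}=v_t=0\}\cap\{\|T_t\|>r\}
$$
be the event that $z_t$ is 2-step honest, $\mathcal H_{0,t}$ holds, and AD-CPS nevertheless raises an alarm.

**Theorem 4.1.** *Let Assumption 2.1(a) hold, and let $k>0$ be arbitrary. Suppose that, for some $\gamma\in[0,1[$, $\beta>0$ and compact $K\subset\mathbb R^d$,*
$$
\mathsf E\|Ax+w_1\|\le\gamma\|x\|\ \text{ for }x\notin K,\qquad
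\beta=\sup_{x\in K}\mathsf E\|Ax+w_1\|<\infty.\tag{10}
$$
*Define*
$$
b_n:=\gamma^n\|x_0\|+\beta\sum_{j=0}^{n-1}\gamma^j,\qquad
B_t:=\frac{2\bar h\,(b_{t-2}+b_{t-1})}{\sqrt{2k\sigma_wd\ln(1/\delta)}}.
$$
*Then, for every attack, almost surely,*
$$
\mathsf P(F_t\cap\mathcal G_t\mid x_0)\le\frac{\|D\|\,(b_{t-2}+\beta)}{2\sqrt2\,R}\le\frac{B_t}{8}.\tag{11}
$$

The bound in [1, Theorem 4.1], for the same event and under the same drift condition, is $\delta+B_t$. That theorem therefore follows from (11). For sub-Gaussian data, the unused $\delta$ pays for the removal of $\mathcal G_t$.

**Corollary 4.2.** *Let Assumption 2.1 and (10) hold, let $k$ be admissible, and suppose that $k\ln(1/\delta)\ge1$. Then, for every attack, almost surely,*
$$
\mathsf P(F_t\mid x_0)\le\delta+\frac{\|D\|\,b_{t-2}}{R}\le\delta+B_t .
$$

Both results are proved in Appendix B. Two remarks on their interpretation follow.

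**Remark 4.3.** We condition on $x_0$ because the bound of [1] contains the random quantity $\|x_0\|$. Averaging gives unconditional bounds with $\mathsf E\|x_0\|$ in its place.

One may also condition on $\mathcal G_t$, which is independent of $x_0$. Indeed,
$$
\mathsf E\|\bar d_t\|^2\le d\sigma_w(\|D\|^2+1)/4\le d\sigma_w\bar M,
$$
so Chebyshev's inequality gives $\mathsf P(\mathcal G_t)\ge1-1/(k\ell)$. For $k\ell\ge2$, (11) then yields $\mathsf P(F_t\mid\mathcal G_t,x_0)\le B_t/4$.

**Remark 4.4.** The bound $\delta+B_t$ can fail conditionally on a hypothesis that depends on the noise. Take $d=1$, $A=\frac12$, $x_0=0$, $t=2$ and standard Gaussian noise, so that (10) holds with $\gamma=\frac34$ and $K=[-4,4]$. Let $v_0=v_1=0$, and let $v_2=0$ exactly on $\{|w_2|>2r\}\cap\mathcal G_2$, an event of positive probability. By (6), $\mathsf P(F_2\cap\mathcal G_2\mid\mathcal H_{0,2})=1$, whereas $\delta+B_2\to0$ as $\delta\to0$.

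## 5 Guarantees on false negative error

The FNE guarantee concerns attacks whose input $a_t$ exceeds the threshold by a margin $\rho_t$. As in [1], set
$$
\varepsilon:=\frac{\bar h}{2}\sum_{n=t-2}^{t-1}\sqrt{k\sigma_{x_n}\ell},\qquad
\rho_t:=\sqrt{d\sigma_w\bar M}+\bar h\sum_{n=t-2}^{t-1}\sqrt{d\sigma_{x_n}}+2\varepsilon.\tag{12}
$$

**Theorem 5.1.** *Let Assumption 2.1 hold, and let $k$ be admissible; for instance, let $k\ge k_*$. Then, for every attack,*
$$
\mathsf P\bigl(\|T_t\|\le r,\ \|a_t\|\ge\rho_t+r\bigr)\le\exp\Bigl(-\frac{\varepsilon^2}{k\sigma_w}\Bigr)+\delta .
$$

Since $\bar M\ge1$, this implies the bound $\exp\bigl(-\varepsilon^2/(k\sigma_w\bar M)\bigr)+2\delta$ of [1, Theorem 5.2]. The proof is in Appendix C.

**Remark 5.2.** The last step of [1, Appendix C] substitutes $y=\frac12\sqrt{ks\ell}$ into $e^{-y^2/(ks)}$, which gives $\delta^{1/4}$ rather than $\delta$. Theorem 5.1 shows that the bound stated there is nevertheless correct for admissible $k$.

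**Remark 5.3.** At a fixed $\delta$, the FNE bound of [1] cannot hold in general with $k$ depending on $c$ alone. This explains the presence of $d$ in (9).

Take $A=0$, $x_0=0$, $t=2$ and $w_1=10\xi g$, where $g$ is standard Gaussian and $\xi$ is an independent Bernoulli variable of mean $1/100$. Then $\sigma_w=1$, we may take $c=100$, and $\rho_2=(2+\sqrt{9/2})\sqrt d+2\sqrt{k\ell}$. For fixed $k$ and $\delta$, the event $\{\|w_2\|\ge2\rho_2\}$ has probability tending to $1/100$ as $d\to\infty$.

On this event, an attacker with $v_0=v_1=0$ can choose $a_2=-v_2/2$ in the direction of $w_2$, with length $\max\{\rho_2+r,\|w_2\|/2\}$. By (6) the attack is missed. The bound of [1] equals $\delta^{2/9}+2\delta$ here, which is below $1/100$ for small $\delta$.

## 6 Conclusion

Both guarantees for AD-CPS follow from identity (6). Under the drift condition, the false positive bound on the good event is a first-moment estimate. Sub-Gaussian tails and an admissible $k$ are used only to remove that event and to bound the false negative error. As in [1], the analysis concerns model (1), in which the attack alters the measurements but not the state recursion.

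## Appendix A. Analysis of the threshold constant

**Lemma A.1.** *Under Assumption 2.1, every $k\ge k_*$ is admissible.*

*Proof.* The summands in $x_n=A^nx_0+\sum_{j=0}^{n-1}A^jw_{n-j}$ are independent and centered. Hence every pair $(Z,s)$ in Definition 3.1 satisfies
$$
\mathsf E\|Z\|^2\le ds,\qquad \mathsf E\,e^{\alpha^\top Z}\le e^{cs\|\alpha\|^2/2}\quad(\alpha\in\mathbb R^d).
$$
If $s=0$, then $Z=0$ almost surely and (8) holds. Otherwise, as in [6], take a standard Gaussian vector $g$ independent of $Z$. Integrating in both orders gives
$$
\mathsf E\,e^{\|Z\|^2/(4cs)}=\mathsf E\,e^{g^\top Z/\sqrt{2cs}}\le\mathsf E\,e^{\|g\|^2/4}=2^{d/2}.
$$
Let $p$ be the probability in (8). On that event $\|Z\|^2>16ds+4ksu$, so Markov's inequality gives both
$$
p\le\tfrac1{16}\qquad\text{and}\qquad p\le2^{d/2}e^{-4d/c}e^{-ku/c}.
$$
If $c\le11$, then $4/c\ge\frac12\ln2$, and $p\le e^{-ku/c}\le e^{-u}$. If $c>11$, multiply the second inequality by $p^{d/8}\le2^{-d/2}$, which follows from the first. This gives $p^{1+d/8}\le e^{-ku/c}\le e^{-(1+d/8)u}$, and again $p\le e^{-u}$. ∎

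## Appendix B. Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* By (10), $\mathsf E\|Ax+w_1\|\le\gamma\|x\|+\beta$ for every $x\in\mathbb R^d$. Setting $x=0$, and iterating along (1), we get respectively
$$
\mathsf E\|w_1\|\le\beta,\qquad \mathsf E\bigl[\|x_n\|\bigm|x_0\bigr]\le b_n.\tag{13}
$$
On $F_t\cap\mathcal G_t$ we have $a_t=0$, so (7) gives
$$
\tfrac12\|D\|\bigl(\|x_{t-2}\|+\|w_{t-1}\|\bigr)\ge\|T_t\|-\|\bar d_t\|>r-\sqrt{\bar M}\,R=\sqrt2\,R.
$$
By (13), the conditional mean of the left-hand side given $x_0$ is at most $\frac12\|D\|(b_{t-2}+\beta)$. Markov's inequality yields the first inequality in (11). The second follows from $\beta\le b_{t-1}$ and $2\|D\|\le\bar h$. ∎

*Proof of Corollary 4.2.* By (2) and (4), $2r\ge5\sqrt2\,R>7R$. On $F_t$, identity (6) therefore forces $\|w_t\|>6R$ or $\|D\|\|x_{t-2}\|>R$.

Since $k\ell\ge1$, we have $6R\ge4\sqrt{d\sigma_w}+2\sqrt{k\sigma_w\ell}$. The first event is independent of $x_0$, and by (8) it has probability at most $\delta$. By (13) and Markov's inequality, the second has conditional probability at most $\|D\|b_{t-2}/R$, which is at most $B_t$ by (2). ∎

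## Appendix C. Proof of Theorem 5.1

By (2) and (12), $2\varepsilon\ge2\|D\|\sqrt{k\sigma_{x_{t-2}}\ell}$. Suppose that $\|T_t\|\le r$ and $\|a_t\|\ge\rho_t+r$. Then (6), (2) and (12) give
$$
\begin{aligned}
\|w_t\|+\|D\|\|x_{t-2}\|&\ge2\|T_t-a_t\|\ge2\rho_t\\
&>\Bigl(4\sqrt{d\sigma_w}+2\varepsilon\Bigr)+\|D\|\Bigl(4\sqrt{d\sigma_{x_{t-2}}}+2\sqrt{k\sigma_{x_{t-2}}\ell}\Bigr).
\end{aligned}
$$
Thus $\|w_t\|$ exceeds the first bracket or $\|x_{t-2}\|$ exceeds the second. Apply (8) with $u=\varepsilon^2/(k\sigma_w)$ to the first event and with $u=\ell$ to the second. Their probabilities are at most $\exp(-\varepsilon^2/(k\sigma_w))$ and $\delta$, and adding them proves the theorem. ∎
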